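# The Exact Price of Reliability in Chance-Constrained Personalized LLM Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized LLM router must satisfy its user on a prescribed fraction of $T$ requests with probability $1-\delta$, while learning a logistic preference model from bandit feedback. We determine what this guarantee costs in the high-reliability limit. Relative to the cheapest policy that meets the target only on average, the least possible extra cost is $(\Gamma+o(1))\log(1/\delta)$, where $\Gamma$ is the value of a deterministic control problem. The lower bound holds for every reliable router at every regular instance. One router attains it at all such instances, without being given a fallback model. The bounds match when $\log T\ll\log(1/\delta)\ll T$ for finitely many prompt types, and when $\sqrt T\log T\ll\log(1/\delta)\ll T$ for arbitrary prompt distributions. If optimal routing reveals the preferences, $\Gamma$ is an integral of reciprocal Cramér–Lundberg exponents. Otherwise it can also include the cost of testing expensive models solely so that they can be trusted as a backup.

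## 1. Introduction

An LLM router assigns each request to one of several models that differ in price and quality. Anjarlekar, Etesami and Srikant (2026) asked a router to learn a user's preferences online, at low cost, subject to
$$
\mathbb P\Big(\sum_{t=1}^TY_t\ge qT\Big)\ge1-\delta. \tag{1}
$$
Here $Y_t\in\{0,1\}$ records satisfaction and $q$ is the target rate. Write $L=\log(1/\delta)$. Given a fallback model whose satisfaction probability is known and exceeds $q$, they obtain regret $\widetilde O((d+\sqrt L)\sqrt T)$ against the best stationary policy satisfying (1), where $d$ is the feature dimension.

This leaves open how much (1) has to cost. A stationary policy must aim above the target in every round, and pays order $\sqrt{TL}$ for doing so. An adaptive router can watch the outcomes and turn to a strong model when it falls behind. A learner, however, may not know which model is strong. Its backup plan must then withstand both bad luck in the future and misleading data from the past. Anjarlekar et al. leave uncertain and prompt-dependent fallbacks as an open direction.

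We solve this joint problem, including the leading constant. Our contributions are as follows.

- **An exact price.** The optimal extra cost is $(\Gamma+o(1))L$ (Theorem 5.5). The lower bound covers all adaptive routers and needs no consistency assumption on their cost.
- **No fallback.** The matching router meets (1) on every instance where some policy, possibly unknown, exceeds the target by a given margin.
- **Optimal recovery while learning.** We give a policy for reaching a target count that attains the change-of-measure bound on its failure exponent, simultaneously for all parameters (Lemma 5.2). This is the main technical step.
- **Explicit formulas.** For known preferences,
$$
\Gamma=\int_0^{\lambda^*}\rho_{\nu^*}(s_\lambda)\,d\lambda .
$$
Here $s_\lambda$ is the satisfaction rate bought at price $\lambda$, $\lambda^*$ is the shadow price of the target, and $1/\rho_{\nu^*}(u)$ is the ruin exponent of the most satisfying policy against rate $u$. For tabular preferences we also find the exact surcharge for learning (Theorem 5.6).

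**Table 1.** Guarantees for constraint (1). The last row holds in the regimes of Theorem 5.5.

| Router | Given | Cost above the average-constrained optimum |
|---|---|---|
| Best stationary policy | the instance | $(\lambda^*+o(1))\sqrt{2q(1-q)TL}$ |
| Anjarlekar et al. | a fallback | $\widetilde O((d+\sqrt L)\sqrt T)$ |
| This paper | a feasibility margin | $(\Gamma+o(1))L$, which is optimal |

## 2. Related Work

**LLM routing with guarantees.** The closest work is Anjarlekar et al. (2026), whose problem we study. SLARouter (Woisetschläger et al., 2026) controls expected average satisfaction under sparse feedback.

**Online learning with constraints.** Slivkins et al. (2024) give square-root regret and violation bounds for constrained contextual bandits. Ben Yahmed (2026) obtains logarithmic regret with square-root violation. Liu (2026) finds the order of the cost of probability-one coverage constraints when a perfectly safe action exists, using a decomposition like (3) below. Chance constraints have also been studied for single rounds (Dragazis and Pacchiano, 2026), for Markov decision processes (Lu and Yi, 2026), and for media streaming (ParandehGheibi et al., 2012). We know of no earlier sharp characterization of the cost of (1).

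**Large deviations and borrowed tools.** Our lower bound uses change of measure in the manner of Lai and Robbins (1985) and Graves and Lai (1997). The relevant alternatives here make an unused model worse, and they constrain the whole trajectory. Fan and Glynn (2021) and Panda and Agrawal (2026) study the regret tails of algorithms that are optimal in expectation.

Keeping a backup available is the principle of conservative bandits (Wu et al., 2016). Obtaining reliability from a rarely used recovery phase is familiar from feedback coding (Burnashev, 1976). The quantity $\rho$ is the reciprocal of the Cramér–Lundberg exponent, also known as the riskiness index of Aumann and Serrano (2008). Our explicit schedules are taut strings, as in Zafer and Modiano (2009). The recovery policy uses exponential weights (Cesa-Bianchi and Lugosi, 2006).

## 3. Problem Formulation

### 3.1 Online Routing and Satisfaction Model

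In round $t\le T$, a prompt $x_t$ is drawn independently from an unknown law $P$. The router picks $a_t\in\{1,\dots,K\}$, pays a known cost $c(x_t,a_t)\in[0,1]$, and observes $Y_t\sim\mathrm{Bernoulli}(p_{\theta^*}(x_t,a_t))$, where
$$
p_\theta(x,a)=\big(1+e^{-\phi(x,a)^\top\theta}\big)^{-1}.
$$
We write $p_\theta(y\mid x,a)$ for the probability of outcome $y$, and $S_t=Y_1+\dots+Y_t$. We identify a prompt with its list of features and costs.

**Assumption 3.1 (Boundedness).** The features $\phi(x,a)\in\mathbb R^d$ have a known norm bound, and $\theta^*$ lies in a known compact convex set $\Theta$.

All satisfaction probabilities therefore lie in $[p_0,1-p_0]$ for a known $p_0>0$. A known fallback corresponds to a coordinate of $\theta$ that $\Theta$ fixes. The model is *tabular* if there are finitely many prompts, each pair $(x,a)$ has its own coordinate, and $\Theta$ is a box.

### 3.2 Chance-Constrained Routing Objective

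The best satisfaction rate available under $\theta$ is $\nu(\theta)=\mathbb E_x\max_ap_\theta(x,a)$. Put $\nu^*=\nu(\theta^*)$, and fix $q\in(0,1)$ and a margin $\gamma>0$.

**Definition 3.2 (Reliability).** A router is *$\delta$-reliable* if (1) holds at every instance $(\theta,P)$ with $\theta\in\Theta$ and $\nu(\theta)\ge q+\gamma$.

Throughout, $T\to\infty$ and $\delta=\delta_T$ satisfies
$$
L/\log T\to\infty,\qquad L/T\to0. \tag{2}
$$
Some smallness of $\delta$ is natural: at fixed $\delta$, a router could save order $T$ by abandoning the user with probability $\delta/2$.

Constants in $O(\cdot)$ depend on $d,K,\Theta,q,\gamma$ and the feature bound. In statements about cost, they may also depend on the instance.

### 3.3 Excess Cost

A *policy* $\pi$ maps prompts to distributions over models. Let $c(\pi)$ and $s(\pi)$ be its mean cost and mean satisfaction at the true instance. With $\mathrm{kl}$ the Bernoulli relative entropy, define
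$$
C(u)=\min\{c(\pi):s(\pi)\ge u\},\qquad 
D(\pi,\theta)=\mathbb E_{x,\,a\sim\pi}\,\mathrm{kl}\big(p_{\theta^*}(x,a),p_\theta(x,a)\big).
$$
The pairs $(c(\pi),s(\pi))$ form a compact convex set, so the minimum is attained and $C$ is convex.

**Definition 3.3 (Regular Instance).** An instance is *regular* if:

1. $C$ is differentiable at $q$, with $\lambda^*:=C'(q)>0$;
2. for some minimizer $\pi^*$ of $C(q)$, every $\theta$ in $\Theta_0:=\{\theta\in\Theta:D(\pi^*,\theta)=0\}$ has $\nu(\theta)\ge q+\gamma$.

The set $\Theta_0$ consists of the parameters that optimal routing cannot distinguish from the truth. Convexity gives $\lambda^*\le1/\gamma$.

**Remark 3.4.** Condition 1 holds for all but countably many binding targets. Condition 2 holds if there is a known fallback with margin $\gamma$. With finitely many prompts, it follows from condition 1 for all small $\gamma$. Indeed, $C$ is then linear on $[q-\gamma,q+\gamma]$, and we may take $\pi^*$ to be the average of minimizers at the two endpoints.

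We measure cost by $\mathrm{Excess}_T=\mathbb E\sum_tc(x_t,a_t)-TC(q)$. Define the gaps
$$
\Delta(x,a)=c(x,a)-\lambda^*p_{\theta^*}(x,a)-\min_b\{c(x,b)-\lambda^*p_{\theta^*}(x,b)\}\ge0 .
$$
By duality, their mean under $\pi$ is $\Delta(\pi)=c(\pi)-C(q)-\lambda^*(s(\pi)-q)$. Hence
$$
\mathrm{Excess}_T=\mathbb E\Big[\sum_t\Delta(x_t,a_t)+\lambda^*(S_T-qT)\Big]. \tag{3}
$$

**Remark 3.5 (Stationary Oracle).** By Chernoff's bound and Lemma A.1(d), the least stationary satisfaction rate $u$ meeting (1) has $T\,\mathrm{kl}(q,u)=L+O(\log T)$. The stationary oracle therefore has excess $(\lambda^*+o(1))\sqrt{2q(1-q)TL}$.

### 3.4 The Price of Reliability

Suppose $n$ rounds remain, $k$ successes are still needed, and each round succeeds with probability $v$. The exponent of failure is
$$
G(n,k,v)=\begin{cases}n\,\mathrm{kl}(k_+/n,v)&\text{if }n>0\text{ and }k<nv,\\0&\text{otherwise.}\end{cases}
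$$

**Definition 3.6 (Price of Reliability).** A *schedule* consists of a final surplus $\sigma\ge0$ and policies $(\pi_n)_{n\ge0}$ indexed by real remaining time. The policies are piecewise constant in $n$, with finitely many pieces, and equal $\pi^*$ for large $n$. Put
$$
k(n)=\int_0^ns(\pi_\tau)\,d\tau-\sigma,\qquad I_n(\theta)=\int_n^\infty D(\pi_\tau,\theta)\,d\tau .
$$
The schedule is *admissible at level $b$* if
$$
I_n(\theta)+G(n,k(n),\nu(\theta))\ge b\quad\text{whenever }\theta\in\Theta_0\text{ and }k(n)>0. \tag{4}
$$
Its *value* is $\int_0^\infty\Delta(\pi_n)\,dn+\lambda^*\sigma$. The price $\Gamma$ is the infimum of the values of schedules admissible at level 1.

Condition (4) adds the evidence already collected against $\theta$ to the bad luck still needed to fail under $\theta$. Rescaling time shows that the infimum at level $b$ is $b\Gamma$.

## 4. Certify-and-Rescue Router

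The router follows an ordinary learning algorithm for most of the horizon and finishes with an optimized plan. At all times it holds a certificate that a rescue policy could still meet the target.

After round $t$, write $n=T-t$ and $k=\lceil qT\rceil-S_t$. Fix integers $M=M_T\to\infty$ with $M\le\log L$ and $M^5\le T/L$.

### 4.1 Two Rescue Policies

**Coarse rescue.** Fix a finite net of $\Theta$ so fine that, at every instance, the satisfaction-maximizing policy of some net point is within $\gamma/8$ of the best rate. Divide $\gamma n/8$ rounds equally among these policies, rounding down. Then commit to the empirically best one.

**Sharp rescue.** The inputs are an integer $N\ge n$, a convex function $\ell$ on $\Theta$, and an estimate $\hat\nu$ of $\nu$. Let $\mathcal N\subset\Theta$ be a $1/N$-net of size $O(N^d)$, and let $\eta=N^{-1/3}$. While $0<k<n$:

1. Set $V(\theta)=\ell(\theta)+G(n,k,\hat\nu(\theta))$.
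2. Form probability weights $w_\theta\propto e^{-\eta V(\theta)}$ on $\mathcal N$, and set $\bar\theta=\sum_\theta w_\theta\theta$.
3. Observe $x$, choose $a\in\arg\max_bp_{\bar\theta}(x,b)$, and observe $Y$.
4. Add $-\log p_\theta(Y\mid x,a)$ to $\ell(\theta)$, and update $(n,k)$.

Afterwards, act arbitrarily. The policy thus plays greedily for an average of the parameters under which failure is currently most plausible.

### 4.2 Plans

Let $\Pi_0$ be the countable set of policies that have rational probabilities and are constant on the cells of some dyadic grid. It is dense in $L^1(P)$ for every $P$. Let $m_0\ge1$ be the constant of Lemma 5.1 below.

A *plan* has a rational length $m\ge m_0+1$ and policies $(\pi_n)_{0\le n\le m}$ in $\Pi_0$, with finitely many rational breakpoints. For a plan, put
$$
k(n)=qm-\int_n^ms(\pi_\tau)\,d\tau,\quad I_n(\theta)=\int_n^mD(\pi_\tau,\theta)\,d\tau,\quad X=\int_0^m\big(c(\pi_\tau)-C(q)\big)\,d\tau .
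$$
Enumerate all plans. The *candidates* are those among the first $M$ whose length and number of pieces are at most $M$.

Hats denote estimates obtained by replacing $(\theta^*,P)$ with the pair $(\hat\theta,\hat P)$ of Algorithm 1. For $C(q)$, we make this replacement in the dual formula
$$
C(q)=\max_{0\le\lambda\le1/\gamma}\big\{\lambda q+\mathbb E_x\min_a(c(x,a)-\lambda p_{\theta^*}(x,a))\big\}. \tag{5}
$$
A candidate *passes* if each $n\in[0,m]$ satisfies one of:

- **(P0)** $\hat k(n)\le-2/M$;
- **(P1)** $n\ge m_0+1$ and $\hat k(n)\le(q+\gamma/4)n$;
- **(P2)** $\min_{\theta\in\Theta}\{\hat I_n(\theta)+G(n,\hat k(n),\hat\nu(\theta))\}\ge1+2/M$.

### 4.3 Certificates

While a plan runs, let
$$
\Lambda(\theta)=\sum\log\frac{p_{\hat\theta}(Y_t\mid x_t,a_t)}{p_\theta(Y_t\mid x_t,a_t)},
$$
summed over the plan's rounds so far. A state is *certified* if one of the following holds:

- **(C0)** $k\le0$;
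- **(C1)** $n\ge m_0L$ and $k\le(q+\gamma/2)n$;
- **(C2)** a plan is running and $\min_{\theta\in\Theta}\{\Lambda(\theta)+G(n,k,\hat\nu(\theta))\}\ge(1+1/M)L$.

> **Algorithm 1: Certify-and-Rescue.** *Input:* $T,\delta,q,\gamma,M$ and a base router.
>
> 1. For $n_0=\lceil\sqrt L\rceil$ rounds, choose models uniformly. Let $\hat\theta\in\Theta$ be the average iterate of projected gradient descent on these log-losses, with step $n_0^{-1/2}$.
> 2. Start the base router.
> 3. After round $\lfloor T/2\rfloor$, let $\hat P$ be the empirical prompt law. Select a passing candidate with least $\hat X$, if one exists.
> 4. If a plan was selected, follow it in the last $\lfloor mL\rfloor$ rounds, using $\pi_{n/L}$ when $n$ rounds remain.
>
> **Guard.** Before each round, check whether any prompt, model and outcome would lead to an uncertified state. If so, hand over permanently. Use coarse rescue if (C1) currently holds. Otherwise use sharp rescue with $\ell=\Lambda$ and $N=\lceil ML\rceil$.

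## 5. Theoretical Guarantees

We first bound the failure probabilities of the rescue policies. A rescue *fails* if it obtains fewer than $k$ successes in its $n$ rounds.

**Lemma 5.1 (Coarse Rescue).** There is a constant $m_0$ with the following property. If $L\ge1$, (C1) holds and $\nu(\theta)\ge q+\gamma$, then coarse rescue fails under $\theta$ with probability at most $\delta/4$.

**Lemma 5.2 (Sharp Rescue).** Let $0<k<n\le N$. Let $\ell$ be convex and $O(N)$-Lipschitz. Let $\hat\nu:\Theta\to[p_0,1-p_0]$ be $O(1)$-Lipschitz, with $\sup|\hat\nu-\nu|\le\xi$. Then, for every $\theta\in\Theta$,
$$
\log\mathbb P_\theta(\text{fail})\le\ell(\theta)-\min_{\theta'\in\Theta}\big\{\ell(\theta')+G(n,k,\hat\nu(\theta'))\big\}+O\big(N^{2/3}\log^2N+N\xi\big).
$$

Taking $\ell=0$ shows that, over a convex class, learning costs nothing in the worst-case failure exponent.

**Corollary 5.3 (Best Possible Reliability).** Suppose $P$ is known and $\nu_{\min}:=\min_\Theta\nu>q$. Then
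$$
\inf_{\text{routers}}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta(S_T<qT)=\exp\big\{-T\,\mathrm{kl}(q,\nu_{\min})+O(T^{2/3}\log^2T)\big\}.
$$

### 5.1 Control of the Base Router

For a base router run alone for $T$ rounds, put
$$
Z=\sum_{t\le T}\Delta(x_t,a_t)+\max_{t\le T}|S_t-qt|,\qquad R_T=\mathbb EZ .
$$

**Lemma 5.4 (Base Routers).** There is a base router with $R_T=O(\sqrt T\log T)$ at every regular instance. For finitely many prompts, there is one with $R_T=O(\sqrt{L\log T})$ at every regular instance.

### 5.2 Main Guarantee

**Theorem 5.5 (Exact Price of Reliability).** Suppose Assumption 3.1 and (2) hold.

**(a)** At every regular instance, every sequence of $\delta$-reliable routers has
$$
\mathrm{Excess}_T\ge(\Gamma-o(1))L .
$$
This holds even if the routers know $P$ and meet (1) only for $\theta\in\Theta_0$.

**(b)** Algorithm 1 is $\delta$-reliable for all large $T$. At every regular instance,
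$$
\mathrm{Excess}_T\le(\Gamma+o(1))L+O(M^6R_T).
$$

**(c)** If there are finitely many prompts, or if $L/(\sqrt T\log T)\to\infty$, then one sequence of $\delta$-reliable routers attains
$$
\mathrm{Excess}_T=(\Gamma+o(1))\log(1/\delta)
$$
at all regular instances.

*Proof sketch.* A reliable router can rarely visit a state that is both plausible and dangerous under some $\theta\in\Theta_0$. Its typical trajectory is therefore almost admissible at level $L$, which gives (a).

For (b), Lemma 5.2 bounds the chance of failing from (C2) by a small multiple of $\delta e^{\Lambda(\theta)}$. Under $\theta$, the likelihood ratio $e^{\Lambda(\theta)}$ has mean one. So the necessary condition (4) is also sufficient. A plan that satisfies it with a margin rarely triggers a rescue.

Part (c) follows by taking $M=\lfloor\min\{\log L,(T/L)^{1/5},(L/\bar R)^{1/7}\}\rfloor$, where $\bar R$ is the applicable rate in Lemma 5.4. Appendices A.3 and A.4 give the full proofs. ∎

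### 5.3 Evaluating the Price

For $0<u<v<1$, let $\rho_v(u)=1/R$, where $R$ is the positive root of
$$
ve^{-R(1-u)}+(1-v)e^{Ru}=1 .
$$
This quantity increases in $u$ and decreases in $v$. Let $s_\lambda$ be the satisfaction of a policy minimizing $c(\pi)-\lambda s(\pi)$. It is nondecreasing in $\lambda$, and $s_\lambda\le q$ for $\lambda<\lambda^*$. Define
$$
\Gamma_{\rm or}=\int_0^{\lambda^*}\rho_{\nu^*}(s_\lambda)\,d\lambda,
$$
$$
\Gamma_{\rm test}=\inf_{m\ge0,\ \pi}\Big\{m\Delta(\pi)+\int_0^{\lambda^*}\max_{\theta\in\Theta_0}\big(1-mD(\pi,\theta)\big)\rho_{\nu(\theta)}(s_\lambda)\,d\lambda\Big\}.
$$

**Theorem 5.6 (Explicit Prices).** At every regular instance,
$$
0<\Gamma_{\rm or}\le\Gamma\le\Gamma_{\rm test}\le\lambda^*/(8\gamma).
$$
If $\nu(\theta)\ge\nu^*$ throughout $\Theta_0$, then $\Gamma=\Gamma_{\rm or}$. In the tabular model, $\Gamma=\Gamma_{\rm test}$.

Taking $\Theta=\{\theta^*\}$ identifies $\Gamma_{\rm or}$ as the price for a fully informed adaptive router. A learner pays the same price if the features used by $\pi^*$ span $\mathbb R^d$, or if a known fallback is the best model on every prompt. In $\Gamma_{\rm test}$, the router tests a policy $\pi$ for $mL$ rounds. The evidence gained reduces the surplus that it must carry afterwards.

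## 6. A Worked Example

Consider one prompt and three tabular models with satisfaction probabilities $(0.5,0.7,0.95)$ and costs $(0,0.2,c_3)$, where $c_3>0.45$. Let $q=0.6$ and $\gamma=0.1$. The router knows only that each probability lies in $[0.01,0.99]$.

The policy $\pi^*$ mixes the first two models, $\lambda^*=1$, and $s_\lambda=1/2$ for $\lambda<1$. Since $\rho_v(1/2)=1/(2\log\frac v{1-v})$, Theorem 5.6 gives
$$
\Gamma=\min_{m\ge0}\Big\{m(c_3-0.45)+\max_{0.7\le v\le0.95}\frac{1-m\,\mathrm{kl}(0.95,v)}{2\log\frac v{1-v}}\Big\}.
$$
An informed router pays $\Gamma_{\rm or}\approx0.170$, and a learner pays strictly more. Ignoring the third model costs about $0.590$.

The objective is convex in $m$. Its right derivative at zero is negative exactly when
$$
c_3<0.45+\mathrm{kl}(0.95,0.7)\,\rho_{0.7}(1/2)\approx0.568 .
$$
In that range it pays to query the third model order $L$ times, although it has no place in the average-constrained optimum. These queries serve to certify a backup.

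## 7. Conclusion

In the regimes of Theorem 5.5, a guarantee on realized satisfaction costs $(\Gamma+o(1))\log(1/\delta)$, and no known fallback is needed to attain this cost. The constant balances carrying a surplus against gathering evidence that recovery is possible.

The results are asymptotic, and the router is not computationally efficient, since it uses parameter nets and enumerates plans. We have not determined the exact cost for $\delta=T^{-\alpha}$ with $\alpha$ fixed, where ordinary exploration can contribute at the same order.

## Appendix A. Proofs

### A.1 Properties of the Failure Exponent

**Lemma A.1.** The following hold uniformly in $v\in[p_0,1-p_0]$.

**(a)** $G$ is continuous, nonincreasing in $k$, homogeneous of degree one in $(n,k)$, and $O(n)$-Lipschitz in $v$. For $0\le k\le n$ and $n>0$,
$$
G(n,k,v)=\sup_{0<r\le v}\Big\{k\log\frac rv+(n-k)\log\frac{1-r}{1-v}\Big\}\ge2n(v-k/n)_+^2 . \tag{6}
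$$

**(b)** For $n\le T$, changing $n$ and $k$ by at most one changes $G$ by $O(\log T)$. For $n\le M$, changing $k$ by at most $z\le1$ changes $G$ by $O(M\sqrt z)$.

**(c)** For $k,z\ge0$, $n>0$ and $\varepsilon\in(0,1)$, we have $G(n,k+z,v)\ge(1-\varepsilon)G(n,k,v)-O_\varepsilon(z^2/n)$.

**(d)** For integers $k\ge1$ and $0\le n\le T$, we have $\mathbb P(\mathrm{Bin}(n,v)<k)\ge e^{-G(n,k,v)-O(\log T)}$.

**(e)** For $0<u<v$ and $k\ge0$, we have $un-k\le\rho_v(u)G(n,k,v)$. Equality holds along a ray $k=rn$ with $0<r<u$. Moreover, $\rho_v(u)\le1/(8(v-u))$.

*Proof.* (a) The supremum is approached at $r=\min(k/n,v)$, and the inequality is Pinsker's. The other claims follow from the definition.

(b) With $j=\min(k_+,nv)$,
$$
G=j\log j+(n-j)\log(n-j)-n\log n-j\log v-(n-j)\log(1-v).
$$
Apply the modulus of continuity of $x\log x$.

(c) Write $G=ng(y)$, where $y=(v-k/n)_+$ and $g(y)=\mathrm{kl}(v-y,v)$. The ratio $g(y)/y^2$ extends to a positive continuous function on the compact set $\{0\le y\le v,\ p_0\le v\le1-p_0\}$. So there is $\beta=\beta(\varepsilon)\in(0,1)$ such that $g(y')\ge(1-\varepsilon)g(y)$ whenever $(1-\beta)y\le y'\le y$. This settles the case $z/n\le\beta y$. Otherwise $G(n,k,v)=O(ny^2)=O(z^2/(\beta^2n))$.

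(d) The case $k>n$ is trivial. Otherwise take $j=\min(k-1,\lfloor nv\rfloor)$. Use the standard bound $\mathbb P(\mathrm{Bin}(n,v)=j)\ge(n+1)^{-1}e^{-n\,\mathrm{kl}(j/n,v)}$, together with (b).

(e) Put $R=1/\rho_v(u)$ and $r=ve^{-R(1-u)}<v$. Then $1-r=(1-v)e^{Ru}$, and the expression in braces in (6) equals $R(un-k)$. This gives the inequality for $k\le n$, and it is trivial for $k>n$. Equality holds at $k=rn$, where $G>0$ forces $r<u$. Finally, Hoeffding's lemma gives $1\le e^{-R(v-u)+R^2/8}$. ∎

### A.2 The Rescue Policies

*Proof of Lemma 5.1.* By Hoeffding's inequality, the selected policy has satisfaction at least $q+3\gamma/4$, except with probability $O(e^{-\Omega(n)})$. Its expected number of successes in the remaining rounds is then at least $(q+5\gamma/8)n\ge k+\gamma n/8$. A second application bounds the total failure probability by $O(e^{-\Omega(n)})$. Take $m_0$ large. ∎

*Proof of Lemma 5.2.* Products and averages over parameters are taken over $\mathcal N$ with the current weights $w$. Define
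$$
\Psi=-\frac1\eta\log\sum_{\theta\in\mathcal N}e^{-\eta V(\theta)}.
$$
The function $V$ stays $O(N)$-Lipschitz. Also, $\langle w,V\rangle-\Psi$ is the entropy of $w$ divided by $\eta$. So there is $\zeta=O(N^{1/3}\log N)$ such that, at every step,
$$
\min_\Theta V-\zeta\le\Psi\le\langle w,V\rangle\le\min_\Theta V+\zeta. \tag{7}
$$

**Step 1: Growth of the potential.** At a state with $0<k<n$, put $r=k/n$ and
$$
A_\theta=\min\Big\{1,\frac r{\hat\nu(\theta)}\Big\},\qquad B_\theta=\max\Big\{1,\frac{1-r}{1-\hat\nu(\theta)}\Big\}.
$$
In (6) for the next state, substitute the current maximizer $\min(r,\hat\nu(\theta))$. This shows that $V(\theta)$ increases by at least
$$
-\log\big[p_\theta(Y\mid x,a)A_\theta^YB_\theta^{1-Y}\big],
$$
a quantity of magnitude $O(\log N)$. Let $a(x)$ be the model chosen for prompt $x$, and define
$$
Q(y\mid x)=\prod_\theta\big[p_\theta(y\mid x,a(x))A_\theta^yB_\theta^{1-y}\big]^{w_\theta}.
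$$
Hoeffding's lemma gives
$$
\Psi_{\rm next}\ge\Psi-\log Q(Y\mid x)-O(\eta\log^2N). \tag{8}
$$
We next show that $Q$ has total mass at most one, up to a small error.

**Step 2: Comparison with the averaged parameter.** For $h\ge0$, put $v(h)=1-(1-r)e^{-h}$ and
$$
\psi(h)=\mathrm{kl}(r,v(h))=(1-r)h+r\log\frac r{v(h)} .
$$
Since $v$ is concave, $\psi$ is convex. It is also increasing, with $\psi(0)=0$. With $h_\theta=\log B_\theta$, we have $G(n,k,\hat\nu(\theta))=n\psi(h_\theta)$.

By (7), $\langle w,V\rangle\le V(\bar\theta)+\zeta$. The current $\ell$ is convex, so $\langle w,\ell\rangle\ge\ell(\bar\theta)$. Subtract these inequalities and apply Jensen's inequality to $\bar h=\langle w,h\rangle$ to obtain
$$
\psi(\bar h)\le\psi(h_{\bar\theta})+\zeta/n .
$$
Suppose $z:=\bar h-h_{\bar\theta}>0$. A convex function vanishing at zero is superadditive, so $\psi(z)\le\zeta/n$. Since $0<z\le\max_\theta h_\theta$, we have $v(z)\le1-p_0$. Therefore
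$$
v(z)-r=(1-v(z))(e^z-1)\ge p_0z .
$$
Pinsker's inequality gives $2p_0^2z^2\le\zeta/n$. In all cases,
$$
\prod_\theta B_\theta^{w_\theta}\le e^{z_n}B_{\bar\theta},\qquad z_n:=p_0^{-1}\sqrt{\zeta/(2n)}. \tag{9}
$$

**Step 3: The mass of $Q$.** Suppose first that $\hat\nu(\bar\theta)\ge r$. No policy has satisfaction above $\nu(\theta)$ under $\theta$. Hölder's inequality therefore gives
$$
\mathbb E_xQ(1\mid x)\le\prod_\theta\big(\nu(\theta)A_\theta\big)^{w_\theta}\le r(1+\xi/p_0).
$$
The map $\theta\mapsto\log(1-p_\theta(x,a))$ is concave, and $a(x)$ is optimal for $\bar\theta$. By (9),
$$
\mathbb E_xQ(0\mid x)\le(1-\nu(\bar\theta))\,e^{z_n}B_{\bar\theta}\le(1-r)(1+\xi/p_0)e^{z_n}.
$$

Suppose instead that $\hat\nu(\bar\theta)<r$. Then $B_{\bar\theta}=1$, and $A_\theta\le1$ always. The arithmetic–geometric mean inequality and (9) give $Q(0\mid x)+Q(1\mid x)\le e^{z_n}$.

In both cases,
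$$
\mathbb E_x\sum_yQ(y\mid x)\le e^{z_n+\xi/p_0}. \tag{10}
$$

**Step 4: Change of measure.** Fix the true parameter $\theta$. Let $W$ be the product of $Q(Y\mid x)/p_\theta(Y\mid x,a)$ over the rounds of the loop. The conditional mean of each factor is the left side of (10). Hence
$$
\log\mathbb E_\theta W\le\sum_{n\le N}(z_n+\xi/p_0)=O\big(\sqrt{N\zeta}+N\xi\big).
$$
If the rescue fails, the loop ends at $k=n$, where $G=0$. Then (7) gives $\ell_{\rm end}(\theta)=V_{\rm end}(\theta)\ge\Psi_{\rm end}-\zeta$. Summing (8), on failure we have
$$
\begin{aligned}
\log W&=\sum\log Q+\ell_{\rm end}(\theta)-\ell_{\rm start}(\theta)\\
&\ge\min_\Theta V_{\rm start}-\ell_{\rm start}(\theta)-2\zeta-O(N\eta\log^2N).
\end{aligned}
$$
Markov's inequality completes the proof. ∎

*Proof of Corollary 5.3.* For the upper bound, apply Lemma 5.2 with $N=n=T$, $k=\lceil qT\rceil$, $\ell=0$ and $\hat\nu=\nu$. For the lower bound, take $\theta$ minimizing $\nu$. Under any router, $S_T$ is stochastically dominated by $\mathrm{Bin}(T,\nu_{\min})$. Apply Lemma A.1(d). ∎

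### A.3 Proof of Theorem 5.5(a)

Include the router's random seed in the history $\mathcal H_t$. Let $\pi^{(t)}$ be its $\mathcal H_{t-1}$-measurable policy in round $t$, and put $k_t=\lceil qT\rceil-S_t$. Let $\Lambda_t^*(\theta)$ be the log-likelihood ratio of $\theta^*$ to $\theta$ on $\mathcal H_t$. Fix $\varepsilon\in(0,1/2)$.

**Step 1: Dangerous states are rare.** Under $\theta\in\Theta_0$, each round succeeds with conditional probability at most $\nu(\theta)$. Reliability, Lemma A.1(d) and a change of measure give
$$
\delta\ge\mathbb E_{\theta^*}\Big[\mathbf 1\{k_t\ge1\}\,e^{-\Lambda_t^*(\theta)-G(T-t,k_t,\nu(\theta))-O(\log T)}\Big].
$$
Apply Markov's inequality, with a union bound over $t$ and a $1/T$-net of $\Theta_0$. Both $\Lambda_t^*$ and $G$ are $O(T)$-Lipschitz in $\theta$. So, with probability $1-O(1/T)$, for all $\theta\in\Theta_0$ and all $t$ with $k_t\ge1$,
$$
\Lambda_t^*(\theta)+G(T-t,k_t,\nu(\theta))\ge L-O(\log T). \tag{11}
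$$

**Step 2: Concentration.** The increments of $\Lambda_t^*(\theta)$ are bounded and have conditional mean $D(\pi^{(t)},\theta)$. Their conditional second moment is $O(D(\pi^{(t)},\theta))$, by Pinsker's inequality and the bound $p_0$. Apply Freedman's and Azuma's inequalities with the same union bound. With probability $1-O(1/T)$, for all $t$ and $\theta\in\Theta_0$,
$$
\Lambda_t^*(\theta)\le(1+\varepsilon)\sum_{i\le t}D(\pi^{(i)},\theta)+O_\varepsilon(\log T), \tag{12}
$$
$$
\Big|S_T-S_t-\sum_{i>t}s(\pi^{(i)})\Big|=O\big(\sqrt{(T-t)\log T}\big). \tag{13}
$$
Let $\mathcal E$ be the event that (11)–(13) hold and $\sigma:=S_T-\lceil qT\rceil\ge0$. It has probability $1-o(1)$.

**Step 3: The trajectory gives an admissible schedule.** On $\mathcal E$, define a schedule by $\pi_n=\pi^{(T-\lceil n\rceil+1)}$ for $0<n\le T$, and $\pi_n=\pi^*$ for $n>T$. Give it the surplus $\sigma'=(1+\varepsilon)\sigma+\varepsilon L$.

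Take $n\le T$ with $k(n)>0$. Put $j=\lceil n\rceil$, $t=T-j$ and $y=\sum_{i>t}s(\pi^{(i)})$. Then $y\ge p_0j$ and $y>\sigma'$. For large $T$, (13) gives
$$
k_t\ge y-\sigma-O(\sqrt{j\log T})\ge\frac y{1+\varepsilon}-\sigma-O_\varepsilon(\log T)\ge1 .
$$
So (11) applies. The first inequality also gives $k(j)\le k_t+O(\sqrt{j\log T})$. By Lemma A.1(b,c), (11) and (12), for $\theta\in\Theta_0$,
$$
\begin{aligned}
I_n(\theta)+G(n,k(n),\nu(\theta))&\ge\sum_{i\le t}D(\pi^{(i)},\theta)+(1-\varepsilon)G(j,k_t,\nu(\theta))-O_\varepsilon(\log T)\\
&\ge(1-2\varepsilon)L .
\end{aligned}
$$
For $n>T$, (13) gives $k(n)\le(q+\gamma/2)n$. Then $G\ge\gamma^2T/2\ge L$ by (6). The schedule is therefore admissible at level $(1-2\varepsilon)L$. Its value is at least $(1-2\varepsilon)L\Gamma$, so on $\mathcal E$,
$$
\sum_t\Delta(\pi^{(t)})+\lambda^*\sigma\ge\frac{(1-2\varepsilon)\Gamma-\varepsilon\lambda^*}{1+\varepsilon}\,L .
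$$

**Step 4: Expectation.** By (3), $\mathrm{Excess}_T$ is the mean of $\sum_t\Delta(\pi^{(t)})+\lambda^*(S_T-qT)$. This variable is nonnegative whenever the target is met. The failure event contributes at least $-\lambda^*T\delta=-o(1)$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 5.5(b)

**Lemma A.2 (A Good Plan).** At a regular instance, for every $\varepsilon>0$ there are $\alpha>0$ and a plan with $X\le\Gamma+\varepsilon$ such that each $n\in[0,m]$ satisfies one of:

- $k(n)\le-\alpha$;
- $n\ge m_0+1$ and $k(n)\le(q+\gamma/6)n$;
- $\min_{\theta\in\Theta}\{I_n(\theta)+G(n,k(n),\nu(\theta))\}\ge1+\alpha$.

*Proof.* By rescaling, some schedule of value below $\Gamma+\varepsilon/2$ is admissible at a level $b>1$. For some $z$ and $m_1$, it has $\pi_n=\pi^*$ and $k(n)=qn+z$ for all $n\ge m_1$. Enlarge $m_1$ so that $m_1\ge\max(m_0+1,8|z|/\gamma)$.

Consider the continuous functions
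$$
(n,\theta)\mapsto\int_n^{m_2}D(\pi_\tau,\theta)\,d\tau+G(n,k(n),\nu(\theta))
$$
on the compact set $\{n\le m_1:k(n)\ge0\}\times\Theta$. As $m_2\to\infty$, they increase to a limit of at least $b$. Off $\Theta_0$, the limit is infinite. On $\Theta_0$, the claim is (4), extended to $k(n)=0$ by continuity, since $k$ is strictly increasing.

By compactness, for some $m_2\ge m_1$ the function exceeds 1 on this whole set. By continuity, there is $\alpha>0$ such that it is at least $1+2\alpha$ whenever $n\le m_1$ and $k(n)\ge-2\alpha$.

Keep the schedule on $[0,m_2]$. On $(m_2,m]$, use a minimizer of $C(u)$, where $u=q-z/(m-m_2)$. For large $m$, its satisfaction is exactly $u$, because $C$ is strictly increasing near $q$. Hence $k(m)=qm$, and $|k(n)-qn|\le|z|\le\gamma n/8$ on $[m_1,m]$. The added gap is
$$
(m-m_2)\big[C(u)-C(q)-\lambda^*(u-q)\big],
$$
which tends to zero as $m\to\infty$, by differentiability.

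Since $k(m)=qm$, we have $X=\int_0^m\Delta(\pi_n)\,dn+\lambda^*\sigma$. Choose a large rational $m$, and then approximate the breakpoints by rationals and the policies within $\Pi_0$. This changes $k(\cdot)$, $I_\cdot(\cdot)$ and $X$ by arbitrarily little, uniformly, and so preserves the stated margins. ∎

**Reliability.** Fix an instance with $\nu(\theta)\ge q+\gamma$. For large $T$, the initial state satisfies (C1), and the guard keeps the state certified until a handover. A state with $n=0$ and $k\ge1$ is not certified, since $\Lambda(\hat\theta)=0$ and $G=0$. So failure requires a failed rescue.

Coarse rescue contributes at most $\delta/4$, by Lemma 5.1.

By Hoeffding's inequality, a $1/T$-net and (2), we have $\sup|\hat\nu-\nu|=O(\sqrt{L/T})=O(M^{-5/2})$ except with probability $\delta/4$. This event is determined before any plan starts. On it, the error term of Lemma 5.2 is
$$
O\big((ML)^{2/3}\log^2(ML)+LM^{-3/2}\big)=o(L/M).
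$$
At a handover under (C2), we have $k\ge1$. Evaluating (C2) at $\hat\theta$ gives $k<n$. By Lemma 5.2, the conditional failure probability is at most
$$
e^{\Lambda(\theta)-(1+1/M)L+o(L/M)}\le\tfrac\delta4e^{\Lambda(\theta)} .
$$
Under $\theta$, the process $e^{\Lambda(\theta)}$ is a martingale of mean one. By optional stopping, this case contributes at most $\delta/4$. The total is below $\delta$, and all the estimates are uniform over instances.

**Cost.** Fix a regular instance and $\varepsilon>0$. Continue the base router on fresh virtual rounds after it loses control, so that $Z$ is defined. Let $\mathcal E$ be the intersection of four events:

1. $\mathbb E_x\sum_a|p_{\hat\theta}(x,a)-p_{\theta^*}(x,a)|\le L^{-1/16}$.
2. The prompt averages used in Section 4.2 are within $L^{-1/16}$ of their means under $P$, uniformly over parameters, $\lambda$ and candidate policies.
3. $Z\le L/M^5$.
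4. While a plan runs, the partial sums of $Y_t$, of $\Delta(x_t,a_t)$ and of the increments of $\Lambda(\theta)$ stay within $L^{2/3}$ of the sums of their conditional means, uniformly in $\theta$.

Averaged gradient descent has expected excess log-loss $O(n_0^{-1/2})$. By Pinsker's inequality, the quantity in event 1 has mean $O(L^{-1/8})$. Apply Markov's inequality to events 1 and 3, and Hoeffding–Azuma bounds over nets to events 2 and 4. This gives
$$
\mathbb P(\mathcal E^c)=O\big(L^{-1/16}+M^5R_T/L\big).
$$

On $\mathcal E$, the estimates $\hat k,\hat I,\hat X,\hat\nu$ have error $O(ML^{-1/16})=o(M^{-5})$ for every candidate. For large $T$, the fixed plan of Lemma A.2 is therefore a candidate and passes. The selected plan has $X\le\Gamma+\varepsilon+o(1)$.

No handover occurs on $\mathcal E$. Before the plan, every possible next state has $n\ge m_0L$ and $k\le qn+Z+n_0+2$, so it satisfies (C1). During the plan, every possible next state has
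$$
|k/L-\hat k(n/L)|+\sup_\theta|\Lambda(\theta)/L-\hat I_{n/L}(\theta)|=O(M^{-5}).
$$
By Lemma A.1(b), the resulting error in $G/L$ is $O(M^{-3/2})=o(1/M)$. So (P0), (P1) and (P2) at $n/L$ imply (C0), (C1) and (C2), respectively.

Now sum the bounded terms $\Delta(x_t,a_t)+\lambda^*(Y_t-q)$ of (3). The rounds before the plan or a handover contribute $O(n_0+Z)$. On $\mathcal E$, the remaining rounds contribute at most $(\Gamma+\varepsilon+o(1))L$.

On every path, there are at most $ML+O(n_0+Z)$ remaining rounds. Indeed, a handover before the plan requires either $n-1<m_0L$ or $qn+Z+n_0+1>(q+\gamma/2)(n-1)$. Therefore
$$
\begin{aligned}
\mathrm{Excess}_T&\le(\Gamma+\varepsilon+o(1))L+O(n_0+R_T)+O(ML)\,\mathbb P(\mathcal E^c)\\
&\le(\Gamma+\varepsilon+o(1))L+O(M^6R_T).
\end{aligned}
$$
The router does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. ∎

### A.5 Proof of Lemma 5.4

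**General prompts.** We use the optimistic estimates of Anjarlekar et al. (2026, Lemmas 5.1–5.2), together with the elliptical potential lemma (Abbasi-Yadkori et al., 2011). They provide $U_t(a)\in[0,1]$ such that, with probability at least $1-1/T$,
$$
U_t(a)\ge p_{\theta^*}(x_t,a)\ \text{ for all }t,a,\qquad \sum_t\big(U_t(a_t)-p_{\theta^*}(x_t,a_t)\big)=O(\sqrt T\log T).
$$
These estimates do not need a fallback. Choose $a_t$ to minimize $c(x_t,a)-\lambda_tU_t(a)$. Start from $\lambda_1=0$, and let $\lambda_{t+1}$ be the projection of $\lambda_t+(q-Y_t)/\sqrt T$ onto $[0,2/\gamma]$.

Comparison with $\pi^*$ and Azuma's inequality give, with probability $1-O(1/T)$, for all $t$,
$$
\sum_{i\le t}\big[c(x_i,a_i)-C(q)+\lambda_i(q-Y_i)\big]\le O(\sqrt T\log T).
$$
The regret bound for projected gradient ascent lets us replace $\lambda_i$ by any fixed $\lambda\in[0,2/\gamma]$, at cost $O(\sqrt T)$. Moreover, $c(x_i,a_i)-C(q)+\lambda^*(q-Y_i)-\Delta(x_i,a_i)$ is a bounded martingale difference. So, with probability $1-O(1/T)$, for all $t$ and all such $\lambda$,
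$$
\sum_{i\le t}\Delta(x_i,a_i)+(\lambda-\lambda^*)(qt-S_t)\le O(\sqrt T\log T).
$$
Take $\lambda=0$ or $\lambda=2/\gamma$ according to the sign of $qt-S_t$. Since $0<\lambda^*\le1/\gamma$, this bounds $Z$. The exceptional event contributes $O(1)$ to $\mathbb EZ$.

**Finitely many prompts.** Choose models uniformly for $n_1=\lceil\sqrt{L\log T}\rceil$ rounds, and put $z=\sqrt{(\log T)/n_1}$, so that $z\to0$. With probability $1-O(1/T)$, all prompt frequencies, and all satisfaction probabilities on the support of $P$, are estimated to within $O(z)$.

The objective in (5) is concave and piecewise linear, with unique maximizer $\lambda^*$. Its empirical maximizer is therefore within $O(z)$ of $\lambda^*$. For large $T$, the pairs with estimated gap at most $\sqrt z$ are exactly those with $\Delta=0$.

Among these pairs, let $\pi^+$ and $\pi^-$ choose the highest and lowest estimated satisfaction for each prompt. Since $C$ is linear near $q$, zero-gap policies exist on both sides of $q$. Thus $s(\pi^+)\ge q+\beta$ and $s(\pi^-)\le q-\beta$ for a fixed $\beta>0$.

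Play $\pi^+$ when $S_t<qt$, and $\pi^-$ otherwise. No further gap is incurred, and $S_t-qt$ drifts toward zero at rate at least $\beta$. Azuma's inequality, with a union bound over time intervals, gives $\max_t|S_t-qt|\le n_1+O(\log T)$ with probability $1-O(1/T)$. Hence $R_T=O(n_1)$. ∎

### A.6 Proof of Theorem 5.6

The concave function $f(\lambda)=\min_\pi\{c(\pi)-\lambda s(\pi)\}$ has derivative $-s_\lambda$ almost everywhere. For $0\le\lambda_0\le\lambda^*$,
$$
\Delta(\pi)\ge f(\lambda_0)-f(\lambda^*)-(\lambda^*-\lambda_0)s(\pi)=\int_{\lambda_0}^{\lambda^*}(s_\lambda-s(\pi))\,d\lambda, \tag{14}
$$
with equality if $\pi$ is optimal at price $\lambda_0$. Optimizing over $\lambda_0$ gives
$$
\Delta(\pi)\ge\int_0^{\lambda^*}(s_\lambda-s(\pi))_+\,d\lambda. \tag{15}
$$
For any schedule and $u\le q$, we also have
$$
\sigma+\int_0^\infty(u-s(\pi_n))_+\,dn\ge\sup_{n\ge0}\{un-k(n)\}=:F(u), \tag{16}
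$$
with equality if $s(\pi_n)$ is nondecreasing in $n$.

**Lower bound.** By (15) and (16), a schedule has value at least $\int_0^{\lambda^*}F(s_\lambda)\,d\lambda$. If it is admissible at level 1, then for $\theta\in\Theta_0$ and $0<u\le q$,
$$
F(u)\ge(1-I_0(\theta))_+\,\rho_{\nu(\theta)}(u). \tag{17}
$$
To see this, note that $F\ge0$, and suppose $b:=1-I_0(\theta)>0$. Take $r$ from Lemma A.1(e), and choose $n$ with $G(n,rn,\nu(\theta))=b$. Condition (4) forces $k(n)\le rn$. So $F(u)\ge(u-r)n=b\,\rho_{\nu(\theta)}(u)$.

Taking $\theta=\theta^*$ gives $\Gamma\ge\Gamma_{\rm or}>0$.

**Upper bound.** Fix $m$ and $\pi$, and put
$$
H(u)=\max_{\theta\in\Theta_0}(1-mD(\pi,\theta))\rho_{\nu(\theta)}(u).
$$
This function is positive, nondecreasing and bounded on $(0,q]$. Take a grid $0=\lambda_0<\dots<\lambda_J=\lambda^*$. Let $\pi^j$ be optimal at price $\lambda_j$, with satisfaction $u_j$, and take $\pi^J=\pi^*$. The convex path
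$$
k(n)=\max_j\{u_jn-H(u_j)\}
$$
defines a schedule: set $\sigma=-k(0)$, use $\pi^j$ where line $j$ is active, and use $\pi^*$ on the last piece. By (14),
$$
\Delta(\pi^j)\le\sum_{i=1}^J(\lambda_i-\lambda_{i-1})(u_i-u_j)_+ .
$$
Equality holds in (16), and $F(u_i)\le H(u_i)$. So the value is at most $\sum_i(\lambda_i-\lambda_{i-1})H(u_i)$.

Now replace $\pi^*$ by $\pi$ on $[n_1,n_1+m]$, with $n_1$ large. This adds $m\Delta(\pi)$ to the value. For $n\ge n_1$, we have $k(n)=qn+O(1)$, so (4) follows from (6). For $n<n_1$ with $k(n)>0$ and line $j$ active, Lemma A.1(e) gives
$$
I_n(\theta)+G(n,k(n),\nu(\theta))\ge mD(\pi,\theta)+\frac{H(u_j)}{\rho_{\nu(\theta)}(u_j)}\ge1 .
$$
Refining the grid proves $\Gamma\le\Gamma_{\rm test}$.

Taking $m=0$ gives $\Gamma_{\rm test}\le\lambda^*/(8\gamma)$, by Lemma A.1(e). It also gives $\Gamma_{\rm test}\le\Gamma_{\rm or}$ when $\nu\ge\nu^*$ on $\Theta_0$.

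**Tabular model.** Let $b(x)$ be the most satisfying model in the support of $\pi^*(\cdot\mid x)$. It has zero gap. Call a pair $(x,a)$ *upper* if $p_{\theta^*}(x,a)>p_{\theta^*}(x,b(x))$.

Take a schedule admissible at level 1 that equals $\pi^*$ beyond time $m>0$. Obtain $\pi_n'$ from $\pi_n$ by replacing upper choices with $b(x)$. Obtain $\bar\pi$ from $m^{-1}\int_0^m\pi_n\,dn$ by replacing all other choices with $b(x)$. Then
$$
\int_0^\infty\Delta(\pi_n)\,dn=m\Delta(\bar\pi)+\int_0^\infty\Delta(\pi_n')\,dn .
$$
Since $s(\pi_n')\le s(\pi_n)$, (15) and (16) show that the value is at least $m\Delta(\bar\pi)+\int_0^{\lambda^*}F(s_\lambda)\,d\lambda$.

Given $\theta\in\Theta_0$, let $\theta'$ agree with $\theta$ on upper pairs and with $\theta^*$ elsewhere. Because $\Theta$ is a box, $\theta'\in\Theta_0$. Moreover, $I_0(\theta')=mD(\bar\pi,\theta)$. We also have $\nu(\theta')\le\nu(\theta)$, because $\theta$ agrees with $\theta^*$ at $(x,b(x))$ for every $x$ in the support of $P$. Applying (17) to $\theta'$ gives
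$$
F(u)\ge\big(1-mD(\bar\pi,\theta)\big)\rho_{\nu(\theta)}(u).
$$
Maximize over $\theta\in\Theta_0$ and integrate to obtain $\Gamma\ge\Gamma_{\rm test}$. ∎
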